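# Learning Unions of Rectangles in Constant Parallel Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vitter and Lin showed that $m$ points labeled by a union of $s$ isothetic rectangles in the plane can be fitted with $O(s^2\log m)$ rectangles in randomized time polylogarithmic in $m$. Later techniques lower the number of rectangles to $O(s\log s)$, still in time that grows with $m$. We remove $m$ from both the time and the size. Our main result is a randomized Occam algorithm that, for any fixed $\eta>0$, finds $O(s^{1+\eta})$ rectangles in *constant* time on a CRCW PRAM with polynomially many processors. A second algorithm finds $O(s\log s)$ rectangles, the best bound known even sequentially, in $O(\log^5 s)$ time. We also prove unconditionally that constant time cannot achieve size $s^{1+o(1)}$, and that size $O(s\log s)$ requires time $(\log s)^{\Omega(1)}$.

## 1. Introduction

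A learner in the model of [Valiant 1984] succeeds if it can find a short hypothesis that agrees with its examples. When the target is a union of $s$ isothetic (axis-parallel) rectangles, this is a covering problem: given $m$ labeled points, enclose the positive ones in few rectangles that avoid the negative ones. Greedy set cover needs $O(s\log m)$ rectangles [Blumer et al. 1989], but it chooses them one at a time.

The main theorem of [Vitter and Lin 1992] gives a parallel alternative that uses $O(s^2\log m)$ rectangles. It works in $O(\log m)$ phases, each of which covers a constant fraction of the remaining points. To see why many phases seem necessary, suppose that one target rectangle holds half of the positive points, the next holds a quarter, and so on. A small random sample reveals the sparse rectangles only after the dense ones have been removed.

Berger, Rompel, and Shor [1989] reduced the size to $O(s\log m)$ in $\mathcal{NC}$. The best sequential bound in terms of $s$ is $O(s\log s)$ [Brönnimann and Goodrich 1995], [Bereg et al. 2012]; see [Cardinal, Dallant, and Iacono 2021] and [Herrera and Pérez-Lantero 2026] for the status of that problem. The same size can be reached in time polylogarithmic in $m$ by solving the linear relaxation [Luby and Nisan 1993] and rounding it [Even, Rawitz, and Shahar 2005]. Distributed covering algorithms [Kuhn, Moscibroda, and Wattenhofer 2016] can run in a constant number of rounds, but their guarantee then contains a fixed power of $m$. Bshouty, Goldman, and Mathias [1995] extend parallel geometric learning in a different direction, to noisy examples.

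We show that neither the time nor the size needs to depend on $m$. Every entry below uses polynomially many processors.

| | Rectangles | Time |
|---|---|---|
| Vitter and Lin | $O(s^2\log m)$ | $(\log m)^{O(1)}$ |
| Berger, Rompel, and Shor | $O(s\log m)$ | $(\log m)^{O(1)}$ |
| Linear programming and rounding | $O(s\log s)$ | $(\log m)^{O(1)}$ |
| Distributed covering | $O(s\,m^{\eta})$ | $O(1)$ |
| **Corollary 4.1** | $O(s^{1+\eta})$ | $O(1)$ |
| **Theorem 5.1** | $O(s\log s)$ | $O(\log^5 s)$ |

Section 2 describes the model and two subroutines, and Section 3 builds a grid whose size depends only on $s$. The main result, a tradeoff between time and size, is in Section 4. Section 5 obtains size $O(s\log s)$. Section 6 proves the lower bounds, and Section 7 lists what remains open.

## 2. The Model and Two Subroutines

**Definition 2.1.** A *cover* of a labeled sample in $\Re^2$ is a set of closed, possibly degenerate, isothetic rectangles whose union contains all the positive points and no negative point.

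The input consists of $m$ points, $m_+$ of them positive, and an integer $s\ge2$ such that a cover of size at most $s$ exists. An algorithm must succeed with probability at least $3/4$, and it returns its cover as the marked entries of a table. Unions of $q$ rectangles have VC dimension $O(q\log q)$ [Blumer et al. 1989]. Hence a polylog-time algorithm whose cover has size polynomial in $s$ is an $\mathcal{RNC}$ Occam algorithm in the sense of Vitter and Lin.

Our machine is the randomized priority CRCW PRAM with words of $O(\log m)$ bits and the usual arithmetic and shift instructions. Coordinates are only compared and copied. There are $m^{O(1)}$ processors, where the exponent is an absolute constant. An AND, an OR, or a minimum of polynomially many items takes constant time. So does estimating the number of ones among $m^{O(1)}$ bits with relative error $1/\log^c m$, for any fixed $c$ [Ajtai and Ben-Or 1984], [Ajtai 1993]. In particular, a count of size $O(\log m)$ can be found exactly. Logarithms are to base 2.

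We may assume that $s$ exceeds any convenient constant. We may also assume that $m_+\ge s$, since the positive points themselves are an adequate cover when $m_+\le 2s$.

The two subroutines apply to a set $P$ of abstract points and a family $\mathcal F$ of subsets of $P$, both of size $m^{O(1)}$. The family has *frequency* $f$ if no point lies in more than $f$ members.

**Definition 2.2.** A set $Q\subseteq P$ is *$K$-representative* for $\mathcal F$ if every subfamily of at most $K$ members that covers $Q$ also covers $P$.

The sampling procedure in the next lemma is essentially that of [Chitnis et al. 2015], who analyze it for constant $f$. A related constant-depth kernel appears in [Bannach and Tantau 2018]. We need $f$ to grow, so we give a direct analysis in the style of sample compression [Littlestone and Warmuth 1986].

**Lemma 2.1.** *Let $\mathcal F$ have frequency $f\ge1$, and let $2\le K\le m^{O(1)}$. In constant time we can mark a set $Q$ of $(fK)^{O(f)}$ points that is $K$-representative with probability at least $1-2^{-K}$. If $f$ is constant, $Q$ can be delivered in an array of length $K^{O(1)}$.*

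*Proof.* Let $c=2fK$. Color the members of $\mathcal F$ independently and uniformly with $c$ colors. The *pattern* of a point is the set of colors of the members containing it. For each pattern that occurs, keep the first point that has it. Do this for $c^3$ independent colorings, and let $Q$ be the set of points kept. There are at most $(c+1)^f$ patterns, and pairwise comparisons identify the kept points in constant time. For constant $f$ we can store them by coloring and pattern.

An *address* consists of the index of a coloring, a pattern, and a number $i\le f$. It names the $i$th member containing the point kept for that coloring and pattern, if there is one. If $Q$ is not $K$-representative, then some list of at most $K$ addresses names a subfamily $\mathcal Z$ that covers $Q$ but not $P$.

Fix a list and condition on the colorings that it mentions. This determines $\mathcal Z$. Suppose that $\mathcal Z$ misses some point, and let $p$ be the first such point. In each other coloring, with probability at least $1-fK/c=1/2$, no member of $\mathcal Z$ has a color in the pattern of $p$. In that event $\mathcal Z$ also misses the point kept for this pattern. So $\mathcal Z$ covers $Q$ with probability at most $2^{K-c^3}$.

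There are at most $fc^3(c+1)^f<2^{5fc}$ addresses, and hence at most $2^{5fcK}$ lists. The lemma follows because $5fcK+2K\le3c^2\le c^3$. ∎

The second subroutine is the familiar threshold form of the greedy method (compare [Parnas and Ron 2007]).

**Lemma 2.2.** *Suppose that $\mathcal F$ has frequency $f$, that at most $k$ of its members cover $P$, and that $|P|\le kg^t$, where $k,g,t$ are given positive integers. In $O(t)$ time we can find at most $3tfgk$ members that cover $P$.*

*Proof.* Before round $i=1,\dots,t$, at most $kg^{t-i+1}$ points will be uncovered. By approximate counting, select all members with more than $g^{t-i}$ uncovered points and none with fewer than $g^{t-i}/2$. Counting incidences shows that at most $2fgk$ members are selected. Afterwards every member has at most $g^{t-i}$ uncovered points, so at most $kg^{t-i}$ points are uncovered. After round $t$, select one member for each of the at most $k$ remaining points. ∎

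## 3. Grids and Strips

Each $x$-coordinate $v$ of a sample point defines a *cut*, which divides the plane into the parts $x\le v$ and $x>v$. The $y$-coordinates define cuts in the same way. A *grid* is a set of cuts. It partitions the plane into columns, into rows, and into cells. A *band* is a union of consecutive columns or of consecutive rows.

**Definition 3.1.** Let $I\times\Re$ be a band of columns. Delete from $\Re$ the $y$-coordinates of the negative points in the band. For each component $J$ of what remains, $I\times J$ is a *strip* whose *base* is that band. Strips based on bands of rows are defined symmetrically. A grid is *good* if at most $6s$ of its strips cover the positive points.

A point lies in at most one strip with a given base. We ignore strips without positive points, so a strip can be named by its base and its first positive point. To output a strip, we output the bounding box of its positive points, which contains no negative point.

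**Lemma 3.1.** *In constant time we can list $m^{O(1)}$ grids, each stored in an array of length $s^{O(1)}$, such that with probability at least $0.97$ one of them is good.*

*Proof.* We first find a grid $Z$ in which no cell contains points of both labels. Give all cuts random priorities from a range large enough that they are distinct with probability $0.99$. Consider each pair consisting of a positive and a negative point. In each direction in which the two points differ, assign to the pair the separating cut of least priority. Regard a cut as the set of pairs to which it is assigned. This family has frequency 2.

Fix a cover of size at most $s$ with no empty rectangle. Each of its rectangles contains the same sample points as some set
$$(a_1,a_2]\times(b_1,b_2], \tag{1}$$
where every endpoint is a cut or $-\infty$. Every pair is separated by one of these at most $4s$ cuts, say $z$. The cut $v$ assigned to the pair in the direction of $z$ then has the least priority among the cuts from $v$ to $z$ inclusive. For the $j$th cut on either side of $z$, this happens with probability $1/(j+1)$. The expected number of such cuts $v$, over all $z$, is at most $8s(1+\ln m)$. So with probability $0.99$, at most $K=\lceil 800s(1+\ln m)\rceil$ cuts cover all pairs.

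Apply Lemma 2.1, and let $Z$ consist of the cuts assigned to the pairs in $Q$. Those members of the small covering family that meet $Q$ belong to $Z$ and cover $Q$. Except with probability $2^{-K}$, they therefore cover all pairs. Thus no cell of $Z$ contains both labels, and $Z$ occupies an array of length $(s\log m)^{O(1)}$.

For each endpoint $e$ in (1), let $e^-\le e\le e^+$ be the nearest cuts of $Z$ in the same direction, allowing $\pm\infty$. Let $A_0$ be the set of the finite ones, so that $|A_0|\le8s$. We claim that every grid $A$ with $A_0\subseteq A\subseteq Z$ is good. We have
$$(a_1,a_2]\subseteq(a_1^-,a_1^+]\cup(a_1^+,a_2^-]\cup(a_2^-,a_2^+].$$
The middle interval lies in $(a_1,a_2]$. Each outer interval is empty or defines a single column of both $A$ and $Z$. The same holds in the other direction. Hence (1) is covered by $(a_1^+,a_2^-]\times(b_1,b_2]$, by $(a_1,a_2]\times(b_1^+,b_2^-]$, and by at most four cells common to $A$ and $Z$. Any of these six pieces that contains a positive point contains no negative point, and so lies in a strip of $A$. This proves the claim.

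If $s^2\ge\log m$, we list only $Z$. Otherwise we list all $8s$-tuples of entries of its array. There are $(\log m)^{O(s)}=m^{o(1)}$ of them. ∎

Both of our algorithms run on all the listed grids at once, under a common time limit. They return the first result that covers every positive point and passes an approximate count of its size. It therefore suffices to analyze the run on a good grid.

Exact ranks cannot be computed in constant time, so we organize the bands by random search trees [Seidel and Aragon 1996]. Give the cuts of the grid fresh random priorities. Starting from the band of all columns, recursively split each band at its interior cut of least priority. Do the same for the rows. The resulting bands, and the strips based on them, are *canonical*.

With probability $0.99$, the priorities are distinct and both trees have at most $h=O(\log s)$ levels. We assume this from now on. A band is canonical exactly when its interior cuts all have larger priority than its bounding cuts. Thus the canonical bands and their levels can be found in constant time.

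Every band is the union of at most $2h$ canonical bands. Also, the part of a strip inside a narrower band of the same direction lies in one strip based on that band. This gives the following facts.

- **(F1)** Every point lies in at most $2h$ canonical strips.
- **(F2)** The positive points of any strip are covered by at most $2h$ canonical strips.
- **(F3)** At most $k=12hs$ canonical strips cover all the positive points.

## 4. A Constant-Time Occam Algorithm

Applying Lemma 2.1 directly to the canonical strips would leave $s^{O(\log s)}$ points, too many for a constant number of rounds of Lemma 2.2. The key observation is that a slightly larger cover needs only a few levels of the two trees in each cell. These levels vary from cell to cell and are unknown, but we can try every choice.

**Algorithm** *QuickCover*

*Input:* The sample, a grid with its canonical bands, and an integer $r$ with $2\le r=O(\log s)$.

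*Output:* A cover of the sample.

1. Let $g$ be the least power of two with $g^r\ge2k$, and let $K=khg$.
2. For every cell and every two sets $D,D'\subseteq\{1,\dots,h\}$ of size at most $r$, apply Lemma 2.1 with parameter $K$ to the positive points of the cell. Use the family of canonical strips based on column bands at levels in $D$ or on row bands at levels in $D'$.
3. Let $\mathcal C$ be the family of all canonical strips that contain a point marked in Step 2.
4. Call two positive points equivalent if they lie in the same members of $\mathcal C$. Keep the first point of each class.
5. Cover the kept points by members of $\mathcal C$, using Lemma 2.2 with cover size $K$ and factor $g$.

**Theorem 4.1.** *For every $t\ge1$, a randomized CRCW PRAM with polynomially many processors can find in $O(t)$ time a cover of size*
$$O\Big(s\cdot\min\big\{s^{1/\sqrt t},\ (m_+/s)^{1/t}\big\}\cdot\log^6 s\Big).$$

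The proof rests on the following property of $\mathcal C$, which we establish at the end of the section.

**Theorem 4.2.** *Steps 1–3 take constant time, and $|\mathcal C|=s^{O(r)}$. On a good grid, with probability at least $0.99$, at most $K$ members of $\mathcal C$ cover all the positive points.*

*Proof of Theorem 4.1.* We may assume that $t\le\lceil\log^2s\rceil$, since at that value $s^{1/\sqrt t}\le2$. Run *QuickCover* with $r=2\lceil\sqrt t\,\rceil$.

The sides of the members of $\mathcal C$ divide each axis into at most $4|\mathcal C|+1$ points and open intervals. Step 4, which takes constant time, therefore keeps at most $(4|\mathcal C|+1)^2=s^{O(r)}$ points. Members of $\mathcal C$ that cover these points cover all the positive points. Since $g\ge s^{1/r}$, Step 5 needs $O(r^2)=O(t)$ rounds. By (F1) and Theorem 4.2, it selects
$$O(thgK)=O(th^3g^2s)$$
strips. As $g^2\le4(24hs)^{2/r}=O(hs^{1/\sqrt t})$, this is $O(s^{1+1/\sqrt t}\log^6s)$.

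For the other bound, estimate $m_+$ and choose $g=O((m_+/s)^{1/t})$ with $sg^t\ge m_+$. Apply Lemma 2.2 to all the positive points and all the canonical strips. By (F1) and (F3), it selects $O(th^2gs)$ strips. We use whichever method has the smaller bound. The total probability of failure is at most $0.05$. ∎

**Corollary 4.1.** *For every fixed $\eta>0$, unions of $s$ isothetic rectangles in $\Re^2$ have a constant-time Occam algorithm that produces a cover of size $O(s^{1+\eta})$. They are $\mathcal{AC}^0$-learnable by such covers, with error $\epsilon$ and confidence $1-\delta$, from a sample of size*
$$O\Big(\frac{s^{1+\eta}}{\epsilon}\log\frac2\epsilon+\frac1\epsilon\log\frac2\delta\Big).$$

*Proof.* Take $t=\lceil4/\eta^2\rceil$. Both the size of the cover and the VC dimension of the hypothesis space are then $O(s^{1+\eta})$. Run $O(\log(2/\delta))$ copies in parallel, so that one succeeds with probability at least $1-\delta/2$. For VC dimension $d$, a sample of size $O(\frac d\epsilon\log\frac2\epsilon+\frac1\epsilon\log\frac2\delta)$ ensures with probability $1-\delta/2$ that every consistent hypothesis has error at most $\epsilon$ [Blumer et al. 1989]. ∎

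This Occam algorithm need not be told $s$. It can try all powers of two in parallel and return the cover found for the smallest successful value.

It remains to prove Theorem 4.2. The next lemma is used only in the analysis.

**Lemma 4.1.** *On a good grid there is a family $\mathcal O'$ of at most $K$ canonical strips with the following property. For each cell there are sets $D,D'$ of at most $r$ levels each, such that the positive points of the cell are covered by the members of $\mathcal O'$ based on column bands at levels in $D$ or on row bands at levels in $D'$.*

*Proof.* Let $\mathcal O$ be the family given by (F3). We treat its members based on column bands; the others are treated symmetrically. For a canonical column band $B$, let $n(B)$ be the number of these members whose base is contained in $B$.

Take each such $S\in\mathcal O$, with base $B$, and each canonical column band $B'\subseteq B$ with $n(B')\ge n(B)/g$. Put into $\mathcal O'$ the strip based on $B'$ that contains $S\cap B'$. Bands at one level are disjoint, so at most $g$ bands $B'$ qualify at each level. Hence $|\mathcal O'|\le khg=K$.

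Now fix a cell. The canonical column bands that contain it form a chain. Discard those with $n(B)=0$, and group the rest by the value of $\lfloor\log_g n(B)\rfloor$. Since $n(B)\le k<g^r$, there are at most $r$ groups. Select the narrowest band of each group, and let $D$ be the set of their levels.

Suppose that a point $p$ of the cell lies in $S\in\mathcal O$ with base $B$. The band $B'$ selected from the group of $B$ satisfies $p\in B'\subseteq B$ and $n(B')>n(B)/g$. So a member of $\mathcal O'$ based on $B'$ contains $p$. ∎

*Proof of Theorem 4.2.* There are $s^{O(1)}$ cells and at most $4^h=s^{O(1)}$ pairs $(D,D')$. Each family in Step 2 has frequency $2r$, so each call marks $(2rK)^{O(r)}=s^{O(r)}$ points. With (F1), this gives the bounds on the time and on $|\mathcal C|$.

For each cell, consider the call that uses the sets $D,D'$ of Lemma 4.1. With probability at least $1-s^{O(1)}2^{-K}\ge0.99$, all these calls return $K$-representative sets. Let $Q$ be the set returned for one cell. The members of $\mathcal O'$ at the chosen levels that meet $Q$ cover $Q$, and there are at most $K$ of them. They therefore cover every positive point of the cell. They also belong to $\mathcal C$. Thus $\mathcal O'\cap\mathcal C$ covers all the positive points. ∎

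## 5. Matching the Best Sequential Cover

To reach size $O(s\log s)$ we use all the strips of the grid, and we weight them multiplicatively as in [Littlestone 1988], [Clarkson 1993], and [Brönnimann and Goodrich 1995]. Each iteration either covers the points of low weight cheaply or improves the weights, a dichotomy also used in [Gupta, Kehne, and Levin 2021]. Two devices keep the time independent of $m$. Lemma 2.1 lets us find a large batch of nearly independent updates, and our potential counts only the weight that has been added.

Let $F=s^{O(1)}$ be an upper bound on the number of bands, so that every point lies in at most $F$ strips. Each strip $S$ has a weight $u(S)$, initially 1. Define
$$U=24Fs+\sum_S\big(u(S)-1\big).$$
A positive point $p$ is *light* if $\sum_{S\ni p}u(S)\le U/(12s)$, and *heavy* otherwise.

**Algorithm** *SmallCover*

*Input:* The sample and a grid with its canonical bands.

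*Output:* A cover of the sample.

1. Apply Lemma 2.1 with $K=s$ to the light points and the canonical strips, obtaining $Q$.
2. Find a maximal set $Y\subseteq Q$ in which no two points share a canonical strip.
3. If $|Y|>s/(2h)$, multiply every $u(S)$ by $1+|S\cap Y|/(2h)$ and return to Step 1.
4. Output the canonical strips that meet $Y$. If some weight exceeds 1, also output $O(s\log s)$ strips drawn independently with probabilities proportional to $u(S)-1$.

**Theorem 5.1.** *A randomized CRCW PRAM with polynomially many processors can find a cover of size $O(s\log s)$ in $O(\log^5s)$ time.*

We first bound the number of iterations.

**Lemma 5.1.** *On a good grid, the sets $Y$ used for updates have total size $O(hs\log s)$. Consequently there are $O(\log^3s)$ iterations.*

*Proof.* Write the total size so far as $12hs\alpha$. Since the points of $Y$ are light, an update increases $U$ by
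$$\frac1{2h}\sum_{p\in Y}\sum_{S\ni p}u(S)\le\frac{|Y|}{24hs}\,U.$$
Hence $U\le24Fs\,e^{\alpha/2}$.

By (F2), we have $|S\cap Y|\le2h$ for every strip $S$. Since $1+x\ge2^x$ on $[0,1]$, an update multiplies $u(S)$ by at least $2^{|S\cap Y|/(2h)}$. Consider at most $6s$ strips that cover the positive points. The product of their weights is at least $2^{6s\alpha}$, so one of them has weight at least $2^\alpha$. No weight exceeds $U$, and therefore $2^\alpha\le24Fs\,e^{\alpha/2}$. As $2>e^{1/2}$, this gives $\alpha=O(\log s)$. Each update increases $\alpha$ by more than $1/(24h^2)$. ∎

*Proof of Theorem 5.1.* In Step 4, at most $2h|Y|\le s$ canonical strips meet $Y$. They cover $Q$ because $Y$ is maximal. If $Q$ is $s$-representative, they cover all the light points.

A heavy point $p$ satisfies
$$\sum_{S\ni p}\big(u(S)-1\big)>\frac U{12s}-F\ge\frac U{24s},$$
so each draw covers it with probability at least $1/(24s)$. Let $\mathcal W$ be the family of strips of weight greater than 1. Each of them meets a set used for an update, so $|\mathcal W|=s^{O(1)}$ by Lemma 5.1. Membership in these strips divides the points into at most $(4|\mathcal W|+1)^2=s^{O(1)}$ classes. By a union bound over the classes, $O(s\log s)$ draws cover all the heavy points with probability $0.99$.

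We turn to the running time. Step 2 asks for a maximal independent set in a graph with $|Q|=2^{O(\log^2s)}$ vertices. A round of the random-priority algorithm of [Luby 1986] takes constant time and removes a constant fraction of the edges in expectation. So $O(\log^2s)$ rounds suffice, except with probability $1/s$.

By (F3), we have $|Y|\le k$. We throw the points of $Y$ at random into $sk^2$ slots, and a collision has probability at most $1/s$. The members of $\mathcal W$ can then be stored by iteration, slot, and base in a table of size $s^{O(1)}$, with duplicates removed by pairwise comparison. After $i$ updates the weights have common denominator $(2h)^i$ and numerators of $(\log s)^{O(1)}$ bits. Every sum needed to update weights, recognize light points, or draw strips has $s^{O(1)}$ terms and takes $O(\log s)$ time.

Each iteration thus takes $O(\log^2s)$ time. Including the events of Section 3, the probability of failure is at most $0.05+O(\log^3s)(2^{-s}+2/s)<1/4$. ∎

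## 6. Negative Results

We now show that the dependence on $s$ in these results cannot be removed. We use probabilistic circuits with unbounded-fanin AND and OR gates and with negations. Coordinates are written in binary, and the size of a circuit is its number of gates. On inputs with $O(\log m)$-bit coordinates, our PRAM running for $t$ steps is simulated by a polynomial-size circuit of depth $O(t)$ [Stockmeyer and Vishkin 1984]; any instruction on words of that length can be performed by table lookup.

**Theorem 6.1.** *For every $a\ge1$ there is a constant $C$ with the following property. Let $t,L,s$ be positive integers with*
$$L\ge Ct\log(2t)\qquad\text{and}\qquad Ct^2L\le\log s\le L^3.$$
*Then for some $m\le s^3$, no circuit of depth $t$ and size $m^a$ finds, with probability $3/4$, a cover of size at most $2^Ls$ for every $m$-point sample with $O(\log m)$-bit coordinates that has a cover of size at most $s$. This holds even if $m_+\le2^{CtL}s$ is promised.*

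**Corollary 6.1.** *For every $a\ge1$ there is $c>0$ such that, for all large $s$ and all $1\le t\le c(\log s/\log\log s)^{1/3}$, circuits of depth $t$ and size $m^a$ cannot guarantee a cover of size $s^{1+c/t^2}$.*

*Proof.* Take $L=\lfloor(\log s)/(Ct^2)\rfloor$. For small enough $c$, the hypotheses of Theorem 6.1 hold and $2^L\ge s^{c/t^2}$. ∎

Thus no constant-time algorithm achieves size $s^{1+o(1)}$, and size $s(\log s)^{O(1)}$ requires time $\Omega((\log s/\log\log s)^{1/3})$. The second bound of Theorem 4.1 is also optimal up to the constant in its exponent. In the range of Theorem 6.1, with the promise $m_+/s\le\Delta=2^{CtL}$, the best approximation factor achievable in time $\Theta(t)$ is $\Delta^{\Theta(1/t)}$.

The hard instances are graphs with a hierarchy of degrees, inspired by the distributed lower bound of [Kuhn, Moscibroda, and Wattenhofer 2016]. A circuit sees its whole input, so we replace their locality argument with a reduction from parity. The only circuit lower bound we need is the following. The *average sensitivity* of a Boolean function is the expected number of variables whose flip changes its value on a uniform input. For a circuit of depth $d$ and size $M\ge2$ it is at most $(c_0\log M)^d$, where $c_0$ is an absolute constant [Boppana 1997]. Yoshida and Zhang [2026] apply this bound to a different approximation problem.

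*Proof of Theorem 6.1.* Suppose that such a circuit exists. Let $w=2^L$, $n=sw^2/2$, and $m=2n^2\le s^3$.

Encode a graph $G$ on $\{1,\dots,n\}$, with loops allowed, by two points for each ordered pair $(u,v)$. The first is the positive point $(3u,3v)$ if $uv$ is an edge, and the negative point $(3u+1,3v+1)$ otherwise. The second is the negative point $(3u+2,3v+2)$.

A vertex cover of size at most $s/2$ gives a cover by at most $s$ segments. Conversely, the positive points in a rectangle without negative points all lie on one line $x=3v$ or $y=3v$. Choose such a vertex $v$ for each output rectangle that contains a positive point. If this fails or does not produce a vertex cover, choose all the vertices. With constant extra depth we obtain a set $T(G)$ that is *always* a vertex cover, and that has size at most $ws=2n/w$ whenever the circuit succeeds.

Boppana's bound gives $d=t+O(1)$ and $\sigma=(c_1L^3)^d$, where $c_1$ depends only on $a$, with the following property.

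> $(*)$ Fix a vertex $v$ and the random bits of the circuit. If each edge indicator of $G$ is a constant or an OR of literals, then the predicate $v\in T(G)$ has average sensitivity at most $\sigma$ in the underlying variables.

Set
$$\ell=8d,\qquad N=L^{\ell/2},\qquad\lambda=n/w^4,\qquad R_j=w^{7(\ell-j+1)}\quad(0\le j\le\ell).$$
If $C$ is large enough, then
$$\sigma\le N/4,\qquad N\le w,\qquad 60(\ell+1)\le w,\qquad wR_0\le2^{CtL},\qquad n\ge(wR_0)^{2\ell+3}.$$

For $0\le j\le\ell$ and $1\le b\le w$, a *$(j,b)$-star* $X$ consists of a center and a nonnegative integer $X_v$ for each vertex $v$. Its edges join the center to the vertices with $X_v>0$. In a *random* $(j,b)$-star the center is uniform, unless specified, and the $X_v$ are independent Poisson variables of mean $bR_j/n$. Equivalently, we draw a Poisson number of uniform leaves, with mean $bR_j$.

Let $\mu(X)$ be $\lambda$ times the probability of $X$ among the stars of its type. For any intensity function $\nu$ on stars, let $H(\nu)$ be the graph obtained by including each star $X$ an independent Poisson number of times, with mean $\nu(X)$. Write $H=H(\mu)$. The proof continues after three lemmas.

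**Lemma 6.1.** *If $v$ is uniform and independent of $H$, then $\Pr\{v\in T(H)\}\le1/4+(2\ell+4)/w$.*

*Proof.* In expectation, $H$ has $(\ell+1)s/(2w)$ stars and at most $(\ell+1)R_0s/2$ edges. Except with probability $2(\ell+1)/w$, it has at most $s/2$ stars and at most $wR_0s/2$ edges. The centers form a vertex cover, so the sample then satisfies both promises. In that case $|T(H)|\le2n/w$ with probability at least $3/4$. ∎

The next lemma is a form of the fact that shallow circuits cannot detect a slight bias in coins [Shaltiel and Viola 2010], [Aaronson 2010].

**Lemma 6.2.** *Let $\phi$ map stars to $[0,w^{-2}]$. For any fixed graph $G'$ and vertex $v$, replacing $H(\mu)$ by $H((1+\phi)\mu)$ changes $\Pr\{v\in T(G'\cup H(\mu))\}$ by at most $1/w$.*

*Proof.* Fix the random bits of the circuit and a multiset of stars drawn with intensity $2\mu$. Keep each copy of a star $X$ independently with probability $(1+\theta\phi(X))/2$. The values $\theta=0$ and $\theta=1$ produce the two distributions. Each edge indicator is a constant or an OR of these coins.

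Call a coin *pivotal* if flipping it changes the predicate. The derivative of the probability with respect to $\theta$ is, in absolute value, at most $w^{-2}/2$ times the expected number of pivotal coins.

We can generate a coin by forcing it to 1 with probability $\theta\phi(X)\le1/2$ and otherwise leaving it uniform. Whether a coin is pivotal is independent of whether it is forced. So the expected number of pivotal coins is at most twice the expected number of unforced pivotal coins. By $(*)$, applied after fixing the forced coins, this is at most $2\sigma$. The derivative is therefore bounded by $\sigma/w^2\le1/w$. ∎

We next express the parity of $z\in\{0,1\}^N$ by $\ell$ levels of NOR gates of fanin at most $w$. Level 0 consists of the literals. Suppose that for each of $L$ blocks of variables we have gates asserting each possible parity of the block. For every $\beta\in\{0,1\}^L$, one NOR of $L$ of these gates asserts that the parities equal $\beta$. A NOR of $2^{L-1}$ of the new gates then asserts either parity of the combined block. At level $\ell$ we obtain gates $\gamma_0,\gamma_1$ asserting that $z$ has parity 0 or 1, respectively.

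For a NOR gate $\gamma$, let $b(\gamma)$ be its number of true inputs. For a literal, let $b(\gamma)$ be 0 if it is true and 1 if it is false. At every level, $\gamma$ is true exactly when $b(\gamma)=0$.

Grow a random forest, independently of $z$ and $H$, in which each node carries a gate and an independent uniform vertex. The roots are $(\gamma_0,v_0)$ and $(\gamma_1,v_1)$. For each input $\gamma'$ of its gate, a node at level $j\ge1$ has a Poisson number of children carrying $\gamma'$, with mean $R_j$. For $0\le i\le\ell$, let $G_i$ be the union of

- the graph $H$ and the edge $v_0v_1$;
- an edge between the vertices of every parent and child whose levels are both at least $i$;
- an independent random $(i,b(\gamma))$-star centered at $v$, for each node $(\gamma,v)$ at level $i$ with $\gamma$ false.

**Lemma 6.3.** *Fix $z$, and let $\pi$ be its parity. Then $\Pr\{v_\pi\in T(G_0)\}\le1/3$.*

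*Proof.* We repeatedly use the identity
$$\Pr\{\xi+1=j\}=\frac jp\Pr\{\xi=j\} \tag{2}$$
for a Poisson variable $\xi$ of mean $p$.

First compare $G_i$ with $G_{i+1}$. Condition on the nodes at levels $i+1$ and above, and consider in $G_i$ a node $(\gamma,v)$ at level $i+1$. Its edges to children with true gates form a random $(i+1,b(\gamma))$-star centered at $v$, or are absent if $b(\gamma)=0$. This is exactly what $G_{i+1}$ contains.

Each child with a false gate $\gamma'$ contributes an *extra star*, namely a random $(i,b(\gamma'))$-star with uniform center in which $X_v$ has been increased by 1. By (2), the extra stars form an independent Poisson collection of intensity $\phi\mu$, where
$$0\le\phi(X)\le\frac{wR_{i+1}\,n}{\lambda R_i}\sum_{(\gamma,v)}X_v=w^{-2}\sum_{(\gamma,v)}X_v$$
and the sums range over the nodes at level $i+1$. Delete the extra stars for which this sum exceeds 1. The remaining ones have intensity at most $w^{-2}\mu$. Conditioning also on the stars planted at level $i+1$, we see from Lemma 6.2 that they change $\Pr\{v_\pi\in T(G_{i+1})\}$ by at most $1/w$.

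A deletion occurs only if two of the vertices drawn for the forest or for the leaves of the planted stars coincide. Without conditioning, the expected number of these draws is at most $E=4(wR_0)^{\ell+1}$. Given their number, they are independent and uniform. So a coincidence has probability at most $1/w+(wE)^2/n\le2/w$. Altogether,
$$\Pr\{v_\pi\in T(G_i)\}\le\Pr\{v_\pi\in T(G_{i+1})\}+3/w.$$

Now condition on $v=v_\pi$. The graph $G_\ell$ is $H$ together with one random $(\ell,b)$-star, where $b=b(\gamma_{1-\pi})$, whose center is uniform and whose entry $X_v$ has been increased by 1. Put $p=bR_\ell/n$. Apply (2) first to $X_v$ and then to the multiplicity of the added star. The likelihood ratio of the enlarged multiset of stars to the original one is $\sum_X X_v/(\lambda p)$, summed over the $(\ell,b)$-stars present. Under the original distribution it has mean 1 and variance
$$\frac{\lambda(p+p^2)}{(\lambda p)^2}=\frac1{\lambda p}+\frac1\lambda\le\frac2{w^3}.$$
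By the Cauchy–Schwarz inequality, $G_\ell$ and $H$ are within total variation distance $1/w$. With Lemma 6.1, we get
$$\Pr\{v_\pi\in T(G_0)\}\le\frac14+\frac{(2\ell+4)+1+3\ell}{w}\le\frac13.\qquad∎$$

*Continuation of the Proof of Theorem 6.1.* Draw a $(0,1)$-star in advance for every node at level 0, and include it in $G_0$ when the literal of that node is false. All the random choices are now independent of $z$. Once they are fixed, each edge indicator of $G_0$ is a constant or an OR of literals of $z$.

Let $f(z)=1$ exactly when $v_0\in T(G_0)$. The set $T(G_0)$ always contains $v_0$ or $v_1$, so $f(z)=\pi$ whenever $v_\pi\notin T(G_0)$. By Lemma 6.3, we can fix all the random choices so that $f$ agrees with parity on at least $2/3$ of the inputs. At least $1/3$ of the edges of the cube $\{0,1\}^N$ then have both endpoints among these inputs, and $f$ changes along each such edge. The average sensitivity of $f$ is thus at least $N/3>\sigma$, contradicting $(*)$. ∎

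## 7. Conclusions

The parallel time needed to learn a union of rectangles in the plane can be bounded in terms of the target alone. Constant time suffices for size $O(s^{1+\eta})$ and does not suffice for size $s^{1+o(1)}$. The time needed for size $O(s\log s)$ lies between two fixed powers of $\log s$.

Several gaps remain. In the range of Corollary 6.1, the best exponent of $s$ achievable in time $t$ lies between $1+\Omega(1/t^2)$ and $1+O(1/\sqrt t)$. We have not lowered the sequential size bound $O(s\log s)$, and Theorem 5.1 improves on earlier running times only when $m$ is much larger than any polynomial in $s$. We have not tried to economize on processors or random bits. Finally, our strips rely on having only one free coordinate, so an extension to boxes in higher dimensions would need a further idea.

## References

S. Aaronson [2010]. "BQP and the Polynomial Hierarchy," *Proc. 42nd ACM STOC*.

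M. Ajtai [1993]. "Approximate Counting with Uniform Constant-Depth Circuits," *Advances in Computational Complexity Theory*, DIMACS Series **13**.

M. Ajtai and M. Ben-Or [1984]. "A Theorem on Probabilistic Constant Depth Computations," *Proc. 16th ACM STOC*.

M. Bannach and T. Tantau [2018]. "Computing Hitting Set Kernels by $\mathrm{AC}^0$-Circuits," arXiv:1801.00716.

S. Bereg, S. Cabello, J. M. Díaz-Báñez, P. Pérez-Lantero, C. Seara, and I. Ventura [2012]. "The Class Cover Problem with Boxes," *Computational Geometry*, **45** (7), 294–304.

B. Berger, J. Rompel, and P. Shor [1989]. "Efficient NC Algorithms for Set Cover with Applications to Learning and Geometry," *Proc. 30th IEEE FOCS*, 54–59.

A. Blumer, A. Ehrenfeucht, D. Haussler, and M. K. Warmuth [1989]. "Learnability and the Vapnik-Chervonenkis Dimension," *Journal of the ACM*, **36** (4), 929–965.

R. B. Boppana [1997]. "The Average Sensitivity of Bounded-Depth Circuits," *Information Processing Letters*, **63** (5), 257–261.

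H. Brönnimann and M. T. Goodrich [1995]. "Almost Optimal Set Covers in Finite VC-Dimension," *Discrete & Computational Geometry*, **14**, 463–479.

N. H. Bshouty, S. A. Goldman, and H. D. Mathias [1995]. "Noise-Tolerant Parallel Learning of Geometric Concepts," *Proc. 8th COLT*.

J. Cardinal, J. Dallant, and J. Iacono [2021]. "Approximability of (Simultaneous) Class Cover for Boxes," arXiv:2106.12969.

R. Chitnis, G. Cormode, H. Esfandiari, M. Hajiaghayi, A. McGregor, M. Monemizadeh, and S. Vorotnikova [2015]. "Kernelization via Sampling with Applications to Dynamic Graph Streams," arXiv:1505.01731.

K. L. Clarkson [1993]. "Algorithms for Polytope Covering and Approximation," *Proc. 3rd WADS*.

G. Even, D. Rawitz, and S. Shahar [2005]. "Hitting Sets When the VC-Dimension Is Small," *Information Processing Letters*, **95** (2).

A. Gupta, G. Kehne, and R. Levin [2021]. "Random Order Online Set Cover Is as Easy as Offline," *Proc. 62nd IEEE FOCS*.

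L. H. Herrera and P. Pérez-Lantero [2026]. "Parameterized Complexity of Boxes Class Cover," arXiv:2612.32886.

F. Kuhn, T. Moscibroda, and R. Wattenhofer [2016]. "Local Computation: Lower and Upper Bounds," *Journal of the ACM*, **63** (2).

N. Littlestone [1988]. "Learning Quickly When Irrelevant Attributes Abound: A New Linear-Threshold Algorithm," *Machine Learning*, **2** (4).

N. Littlestone and M. K. Warmuth [1986]. "Relating Data Compression and Learnability," manuscript.

M. Luby [1986]. "A Simple Parallel Algorithm for the Maximal Independent Set Problem," *SIAM Journal on Computing*, **15** (4).

M. Luby and N. Nisan [1993]. "A Parallel Approximation Algorithm for Positive Linear Programming," *Proc. 25th ACM STOC*.

M. Parnas and D. Ron [2007]. "Approximating the Minimum Vertex Cover in Sublinear Time and a Connection to Distributed Algorithms," *Theoretical Computer Science*, **381**.

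R. Seidel and C. R. Aragon [1996]. "Randomized Search Trees," *Algorithmica*, **16**.

R. Shaltiel and E. Viola [2010]. "Hardness Amplification Proofs Require Majority," *SIAM Journal on Computing*, **39** (7).

L. Stockmeyer and U. Vishkin [1984]. "Simulation of Parallel Random Access Machines by Circuits," *SIAM Journal on Computing*, **13** (2), 409–422.

L. G. Valiant [1984]. "A Theory of the Learnable," *Communications of the ACM*, **27** (11), 1134–1142.

J. S. Vitter and J.-H. Lin [1992]. "Learning in Parallel," *Information and Computation*, **96** (2).

Y. Yoshida and Z. Zhang [2026]. "Sensitivity Lower Bounds via Locally Testable Codes," arXiv:2606.31657.
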